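\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Rows}{rows}

\title{A Short Proof of Data Reconstruction\\ for Random Features (with No Error)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iurada, Bombari, Tommasi and Mondelli studied a random features model with $p$ parameters and $n=O(d)$ training samples in dimension $d$. They proved that, for $p\gg dn$, any $n$ inputs whose features span the training features must each lie near a training sample. We give a short proof of this theorem that uses only textbook facts. In place of kernel concentration, we show that a single random neuron refutes any false linear relation between feature vectors with constant probability. This follows from one identity between two Hermite components of different parity. The same argument gives a stronger conclusion: the $n$ inputs are \emph{exactly} the training samples, each appearing once, as soon as $p\gg d\log d$. In particular, it excludes duplicate reconstructions for all $n=O(d)$, which the original work did for $n=2$.
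\end{abstract}

\section{Introduction}

\begin{center}
\emph{Why does the span of the training features give away the training set?}
\end{center}

Training samples can often be recovered from the weights of a neural network \cite{haim,loo}. To relate this phenomenon to model size, Iurada, Bombari, Tommasi and Mondelli \cite{IBTM} considered a \emph{random features} (RF) map $\varphi:\R^d\to\R^p$ and training samples $x_1,\dots,x_n$ of norm $\sqrt d$. Their main theorem concerns candidates $\hat x_1,\dots,\hat x_n$ of the same norm whose features span every $\varphi(x_i)$. It asserts that, if $p=\omega(nd\log^2d)$, each candidate is within $o(\sqrt d)$ of a training sample. Their second theorem shows that, for $n=2$, the two candidates cannot approximate the same sample. The case $n\ge3$ of this second statement was left open.

The main theorem comes down to understanding the solutions $(\hat x,a)$ of
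\begin{equation}\label{eq:relation}
\varphi(\hat x)=\sum_{i=1}^n a_i\varphi(x_i).
\end{equation}
The proof in \cite{IBTM} takes inner products of (\ref{eq:relation}) with several test vectors and shows that they concentrate uniformly in $\hat x$. It then estimates, in turn, the entries of $a$, the norm of $a$, the largest overlap of $\hat x$ with a sample, and the sign of that overlap. However, (\ref{eq:relation}) is a system of $p$ equations, one per neuron, and it fails as soon as one of them fails. Our proof rests on the following observation:
\begin{center}
\emph{one random neuron refutes a false relation with constant probability.}
\end{center}
Since a relation is described by only $d+n$ numbers, a union bound over a net refutes all false relations at once. This has the following consequences.

\begin{itemize}
\item We obtain the main theorem of \cite{IBTM} from three short lemmas and a union bound. The proof needs no concentration of the empirical kernel, no bound on its smallest eigenvalue, and no separate argument for the sign.

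\item The reconstruction error is zero (Theorem \ref{thm:main}). Duplicates are then excluded by linear algebra. This replaces the seven further lemmas used in \cite{IBTM} for $n=2$, and it covers all $n=O(d)$.

\item The width $p=\omega(d\log d)$ suffices, and this is optimal up to the logarithm (Remark \ref{rmk:width}).
\end{itemize}

Like the theorems of \cite{IBTM}, ours assumes knowledge of the whole span of the training features. We make no claim about reconstruction from one trained parameter vector, which is the setting of their experiments.

\section{Related work}

\paragraph{Data reconstruction.}
Loo et al.\ \cite{loo} proved a recovery guarantee at infinite width. At finite width, Tansley et al.\ \cite{TMMC} obtained approximate recovery from the trained parameters of an RF model with biases and a bounded activation, using uniform kernel concentration. Shen et al.\ \cite{shen} treated polynomial activations by tensor decomposition. From \cite{IBTM} we keep the model, the reduction to (\ref{eq:relation}), and the insight that two Hermite coefficients of order at least $3$ and of different parity identify a sample together with its sign.

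\paragraph{Exact identifiability by dimension counting.}
The closest exact result is due to Tansley and Cartis \cite[Theorem 4.2]{TC}. For a layer with biases and width at least $n+d+1$, they show that, almost surely, only the training points have features in the span of the training features. They require, among other conditions, an activation that is real-analytic and definable in an o-minimal structure. Related dimension counts appear in \cite{amir,barzilai}. Thus, exact identifiability at width of order $n+d$ is known in the analytic setting. That argument uses the fact that a non-zero analytic function vanishes only on a null set. It does not give the theorem of \cite{IBTM}, under whose assumptions an almost sure statement is false (Remark \ref{rmk:analytic}).

\paragraph{Small-ball estimates and tensors.}
Replacing concentration with a Paley--Zygmund lower bound is the idea of the small-ball method \cite{mendelson,KM}. Covering a set of normalized differences is standard in compressed sensing, and Gribonval et al.\ \cite{gribonval} apply it to random Fourier features of mixtures of point masses. Deciding which rank-one tensors lie in the span of given ones is the problem behind the subspace power method \cite{KP,KKP}. Our identity (\ref{eq:shift}) is a tensor version of the annihilation step in Prony's method, see e.g.\ \cite{prony}. What we add is its use to control $\hat x$, its sign and $a$ simultaneously, with no additive error.

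\section{Problem setup}

\paragraph{Notation.}
Asymptotic notation refers to $d\to\infty$, and $[n]=\{1,\dots,n\}$. As in \cite{IBTM}, \emph{overwhelming probability} means probability at least $1-e^{-\omega(\log d)}$. We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, $\opnorm{\cdot}$ for the operator norm, and $\norm{\cdot}$ for the Euclidean norm of a vector or tensor.

The training samples are the rows $x_1,\dots,x_n$ of $X\in\R^{n\times d}$. The matrix $V\in\R^{p\times d}$ is independent of $X$ and has i.i.d.\ $\mathcal N(0,1/d)$ entries. For a fixed activation $\phi:\R\to\R$, acting entrywise, the feature map is
\[
\varphi(x)=\phi(Vx)\in\R^p.
\]
Let $\Phi\in\R^{n\times p}$ have rows $\varphi(x_i)$. For a candidate $\hat X\in\R^{n\times d}$ with rows $\hat x_i$, let $\hat\Phi$ have rows $\varphi(\hat x_i)$.

\begin{assumption}[Data distribution]\label{ass:data}
The samples are i.i.d.\ and satisfy $\norm{x_i}=\sqrt d$. There is a constant $K$ such that $\E\exp((y^\top x_i)^2/K^2)\le2$ for all unit vectors $y$.
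\end{assumption}

This is Assumption 1 of \cite{IBTM}, with the sub-Gaussian norm written out. The data need not be centered or isotropic, and need not have a density.

\begin{assumption}[Activation function]\label{ass:act}
Both $\phi$ and $\phi'$ are Lipschitz. The Hermite coefficients $\mu_s$ of $\phi$ satisfy $\mu_0=0$ and $\mu_m\mu_l\ne0$ for some $l>m\ge3$ with $l-m$ odd.
\end{assumption}

Assumption 2 of \cite{IBTM} also asks for $\mu_1\ne0$ and $\mu_2=0$. We use neither condition.

\begin{assumption}[Over-parameterization]\label{ass:width}
We have $n=O(d)$ and $p=\omega(d\log d)$.
\end{assumption}

Assumption 3 of \cite{IBTM} asks for $n=O(d)$ and $p=\omega(nd\log^2d)$. Hence, their three assumptions imply ours.

\section{Main results}

Under its assumptions, Theorem 1 of \cite{IBTM} states the following. With overwhelming probability, if $\hat X\in\R^{n\times d}$ satisfies
\begin{equation}\label{eq:span}
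\norm{\hat x_i}=\sqrt d\quad\text{and}\quad\varphi(x_i)\in\Span\{\Rows(\hat\Phi)\}\qquad\text{for all }i\in[n],
\end{equation}
then every row of $\hat X$ is at distance $o(\sqrt d)$ from some row of $X$. We prove it in a stronger form.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:data}, \ref{ass:act} and \ref{ass:width}, with overwhelming probability over $X$ and $V$, every $\hat X\in\R^{n\times d}$ satisfying (\ref{eq:span}) equals $X$ up to a permutation of its rows.
\end{theorem}

Thus, each candidate is a training sample, which gives Theorem 1 of \cite{IBTM}. Each training sample is also a candidate, which gives their Theorem 2 without the restriction $n=2$. We outline the argument here and give it in full in Appendix \ref{app:proof}.

\medskip\noindent\emph{Proof sketch.}
Put $u_i=x_i/\sqrt d$ and $z=\hat x/\sqrt d$. Relation (\ref{eq:relation}) says that the function
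\[
f(g)=\phi(g^\top z)-\sum_i a_i\phi(g^\top u_i)
\]
vanishes at $p$ independent standard Gaussian vectors. Let $u_j$ be the sample nearest to $z$, and let $r=\norm{z-u_j}+\norm{a-e_j}$ be the distance from $(z,a)$ to the trivial solution $(u_j,e_j)$. The Hermite expansion gives $\E f^2=\sum_s\mu_s^2\norm{T_s}^2$, where $T_s=z^{\otimes s}-\sum_i a_iu_i^{\otimes s}$. With $q=l-m$, the term $z^{\otimes l}$ cancels in
\begin{equation}\label{eq:shift}
z^{\otimes q}\otimes T_m-T_l=\sum_i a_i\,\bigl(u_i^{\otimes q}-z^{\otimes q}\bigr)\otimes u_i^{\otimes m}.
\end{equation}
As $m\ge3$, the summands are almost orthogonal. As $q$ is odd, the $i$-th has norm of order $|a_i|\norm{z-u_i}$. Therefore $\sum_i a_i^2\norm{z-u_i}^2=O(\E f^2)$, which leads to $\E f^2=\Omega(r^2)$ (Lemma \ref{lem:second}). Since also $\E f^4=O(r^4)$, we have $|f(g)|=\Omega(r)$ with constant probability (Lemma \ref{lem:neuron}). The functions $f/r$ have a net of size $e^{O(d\log d)}$, so $p=\omega(d\log d)$ neurons refute every relation with $r>0$. \qed

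\begin{remark}[The width]\label{rmk:width}
Theorem \ref{thm:main} fails for $p\le d-2$. Indeed, $x_1$ is then almost surely outside the row space of $V$, so $\{x:Vx=Vx_1,\ \norm{x}=\sqrt d\}$ is a sphere of positive radius and dimension. Replacing $x_1$ by any point of this infinite set leaves $\Phi$ unchanged. A threshold near $d$ is compatible with the law $p\approx dn$ proposed in \cite{IBTM} for trained models: an $n$-dimensional subspace of $\R^p$ has $n(p-n)$ degrees of freedom, whereas a parameter vector has $p$.
\end{remark}

\begin{remark}[No almost sure version]\label{rmk:analytic}
Hermite polynomials are linearly independent on any interval. Hence, there is a smooth $\phi$ supported in $[1,2]$ with $(\mu_0,\dots,\mu_4)=(0,1,0,1,1)$, and it meets all the conditions of \cite{IBTM}. At every width, with positive probability, the rows of $V$ are so short that $\varphi$ vanishes on the whole sphere of radius $\sqrt d$. For this class of activations, the exceptional set of matrices $V$ is therefore not null, and its probability has to be estimated.
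\end{remark}

\section{Conclusions}

The span of the training features determines the training set because the sphere contains no other input whose features lie in that span. One tensor identity shows this at infinite width, in a quantitative form, and a small-ball argument transfers it to any width $p=\omega(d\log d)$. Our proof does not decide whether the logarithm can be removed. It also does not address the two questions of \cite{IBTM} about their reconstruction loss, namely the description of its global minimizers and the convergence of gradient methods to them.

\appendix

\section{Additional notations and preliminaries}

Constants, explicit or implicit, depend only on $\phi$, on $K$ and on the constant in $n=O(d)$, and $d$ is taken sufficiently large. Let $L$ bound $|\phi(0)|$ and the Lipschitz constants of $\phi$ and $\phi'$. The divided difference $D(s,t)=\int_0^1\phi'(s+\tau(t-s))\,\mathrm d\tau$ satisfies $\phi(t)-\phi(s)=D(s,t)(t-s)$. It is bounded by $L$ and is $L$-Lipschitz in $t$.

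We use four textbook facts, in which $g\sim\mathcal N(0,I_d)$.
\begin{itemize}
\item[(F1)] \emph{Hermite expansion} \cite[Section 11.2]{odonnell}. If $\mu_s$ are the coefficients of $\phi$ in the orthonormal Hermite basis and $y,y'$ are unit vectors, then
\[
\E[\phi(g^\top y)\phi(g^\top y')]=\sum_{s\ge0}\mu_s^2(y^\top y')^s=\sum_{s\ge0}\mu_s^2\langle y^{\otimes s},y'^{\otimes s}\rangle.
\]

\item[(F2)] \emph{Gaussian concentration} \cite[Theorem 5.2.2 and Proposition 2.5.2]{vershynin}. If $G:\R^d\to\R$ is $M$-Lipschitz and $\E G(g)=0$, then $\E G(g)^4\le CM^4$ for an absolute constant $C$.

\item[(F3)] \emph{Paley--Zygmund inequality.} If $0<\E Z^4<\infty$, then $\P(Z^2\ge\frac12\E Z^2)\ge(\E Z^2)^2/(4\E Z^4)$.

\item[(F4)] \emph{Volume bound} \cite[Section 4.2]{vershynin}. Any subset $W$ of a ball of radius $R$ in $\R^N$ has an $\eta$-net that is contained in $W$ and has at most $(1+2R/\eta)^N$ points.
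\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Let $U=X/\sqrt d$, whose rows $u_i$ are unit vectors. The rows $g_1,\dots,g_p$ of $\sqrt d\,V$ are independent standard Gaussian vectors. We start with two standard properties of the data.

\begin{lemma}\label{lem:data}
With overwhelming probability over $X$, we have $|u_i^\top u_{i'}|\le\frac12n^{-1/3}$ for all $i\ne i'$, and $\opnorm{U}=O(1)$.
\end{lemma}

\begin{proof}
Conditionally on $u_{i'}$, Markov's inequality and Assumption \ref{ass:data} give $\P(|u_i^\top u_{i'}|>t)\le2e^{-t^2d/K^2}$. For $t=\frac12n^{-1/3}$ this is $e^{-\Omega(d^{1/3})}$, and there are $O(d^2)$ pairs.

For a unit vector $y$, independence gives $\E\exp(\norm{Xy}^2/K^2)\le2^n$, so $\P(\norm{Xy}^2>K^2(n+3d))\le e^{-3d}$. The norm $\opnorm{X}$ is at most twice the maximum of $\norm{Xy}$ over a $\frac12$-net of the unit sphere, and by (F4) there is such a net with at most $5^d$ points. Hence, $\opnorm{X}^2\le4K^2(n+3d)=O(d)$ with probability at least $1-e^{-d}$.
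\end{proof}

From now on, fix $X$ with these properties. Then $\norm{u_i-u_{i'}}\ge1$ for $i\ne i'$. Moreover, for scalars or tensors $y_1,\dots,y_n$ of a common shape,
\begin{equation}\label{eq:orth}
\frac12\sum_i\norm{y_i}^2\le\Bigl\|\sum_i y_i\otimes u_i^{\otimes m}\Bigr\|_2^2\le2\sum_i\norm{y_i}^2.
\end{equation}
Indeed, since $m\ge3$, the cross terms $\sum_{i\ne i'}\langle y_i,y_{i'}\rangle(u_i^\top u_{i'})^m$ are at most $\frac1{8n}(\sum_i\norm{y_i})^2\le\frac18\sum_i\norm{y_i}^2$ in absolute value.

Given a pair $(z,a)\in\mathbb S^{d-1}\times\R^n$, let $j$ be the smallest index minimizing $\norm{z-u_j}$, and define
\[
f(g)=\phi(g^\top z)-\sum_i a_i\phi(g^\top u_i),\qquad r=\norm{z-u_j}+\norm{a-e_j}.
\]
Relation (\ref{eq:relation}) holds for $\hat x=\sqrt d\,z$ if and only if $f(g_k)=0$ for all $k\in[p]$. We will show that this forces $r=0$.

\begin{lemma}\label{lem:second}
Uniformly over all pairs $(z,a)$, we have $\E f(g)^2=\Omega(r^2)$.
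\end{lemma}

\begin{proof}
Let $T_s=z^{\otimes s}-\sum_i a_iu_i^{\otimes s}$ and $\varepsilon=\norm{T_m}+\norm{T_l}$. By (F1), $\E f(g)^2=\sum_s\mu_s^2\norm{T_s}^2=\Omega(\varepsilon^2)$, so it suffices to prove $r=O(\varepsilon)$.

Since $q=l-m$ is odd, $2(1-t^q)\ge1-t$ on $[-1,1]$: use $t^q\le t$ for $t\ge0$, and $t^q\le0$ for $t<0$. With $t=z^\top u_i$, this reads $\norm{u_i^{\otimes q}-z^{\otimes q}}^2\ge\frac12\norm{z-u_i}^2$. Together with (\ref{eq:orth}), it gives
\[
\varepsilon^2\ge\norm{z^{\otimes q}\otimes T_m-T_l}^2
=\Bigl\|\sum_i a_i\bigl(u_i^{\otimes q}-z^{\otimes q}\bigr)\otimes u_i^{\otimes m}\Bigr\|_2^2
\ge\frac14\sum_i a_i^2\norm{z-u_i}^2.
\]
For $i\ne j$, the choice of $j$ gives $1\le\norm{u_i-u_j}\le2\norm{z-u_i}$. Therefore,
\begin{equation}\label{eq:twobounds}
\sum_{i\ne j}a_i^2\le16\varepsilon^2,\qquad|a_j|\,\norm{z-u_j}\le2\varepsilon.
\end{equation}
To control $a_j$, rearrange the definition of $T_m$ as
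\[
(1-a_j)z^{\otimes m}=T_m+a_j\bigl(u_j^{\otimes m}-z^{\otimes m}\bigr)+\sum_{i\ne j}a_iu_i^{\otimes m}.
\]
Each of the three terms on the right has norm $O(\varepsilon)$, by (\ref{eq:orth}), (\ref{eq:twobounds}) and the telescoping bound $\norm{u_j^{\otimes m}-z^{\otimes m}}\le m\norm{z-u_j}$. Hence $|1-a_j|=O(\varepsilon)$, and so $\norm{a-e_j}=O(\varepsilon)$. Finally, $\norm{z-u_j}\le|a_j|\,\norm{z-u_j}+2|1-a_j|=O(\varepsilon)$.
\end{proof}

For a pair with $r>0$, set $h=(z-u_j)/r$ and $b=(a-e_j)/r$. Both vectors have norm at most $1$, and
\begin{equation}\label{eq:normalized}
\frac{f(g)}{r}=D(g^\top u_j,g^\top z)\,g^\top h-b^\top\phi(Ug).
\end{equation}

\begin{lemma}\label{lem:neuron}
There is a constant $c>0$ such that every pair with $r>0$ satisfies
\[
\P\bigl(|f(g)|\ge cr\ \text{ and }\ \norm{g}\le d\bigr)\ge c.
\]
\end{lemma}

\begin{proof}
The first term on the right of (\ref{eq:normalized}) is at most $L|g^\top h|$ in absolute value. The second has mean zero, as $\mu_0=0$, and it is $L\opnorm{U}$-Lipschitz in $g$. Thus $\E(f(g)/r)^4=O(1)$ by (F2), while $\E(f(g)/r)^2=\Omega(1)$ by Lemma \ref{lem:second}. The claim follows from (F3) and Markov's bound $\P(\norm{g}>d)\le\E\norm{g}^2/d^2=1/d$.
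\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
For $j\in[n]$, let $W_j\subset\R^{2d+n}$ be the set of triples $w=(z,h,b)$ arising from pairs with nearest index $j$ and $r>0$. Write $F_{j,w}(g)$ for the right-hand side of (\ref{eq:normalized}). If $\norm{g}\le d$ and $w,w'\in W_j$, then
\begin{equation}\label{eq:lip}
\begin{aligned}
|F_{j,w}(g)-F_{j,w'}(g)|&\le Ld^2\norm{z-z'}+Ld\norm{h-h'}+L\sqrt n(1+d)\norm{b-b'}\\
&=O(d^2)\,\norm{w-w'}.
\end{aligned}
\end{equation}
Each $W_j$ lies in a ball of radius $2$, so by (F4) it contains a $d^{-3}$-net with at most $(1+4d^3)^{2d+n}$ points. These nets do not depend on $V$, and Lemma \ref{lem:neuron} applies to each of their points. Since the $g_k$ are independent, outside an event of probability at most
\[
n(1+4d^3)^{2d+n}(1-c)^p\le e^{O(d\log d)-cp}=e^{-\Omega(p)},
\]
every $j$ and every net point $w'\in W_j$ admit a $k\in[p]$ with $|F_{j,w'}(g_k)|\ge c$ and $\norm{g_k}\le d$. By (\ref{eq:lip}), every $w\in W_j$ then admits a $k$ with $|F_{j,w}(g_k)|\ge c-O(1/d)>0$. So no pair with $r>0$ solves (\ref{eq:relation}). In other words, with overwhelming probability over $X$ and $V$, for all $\hat x$ and $a$,
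\begin{equation}\label{eq:trivial}
\norm{\hat x}=\sqrt d\ \text{ and }\ \varphi(\hat x)=\Phi^\top a\quad\Longrightarrow\quad(\hat x,a)=(x_j,e_j)\ \text{ for some }j\in[n].
\end{equation}

The rest is linear algebra. If $\Phi^\top v=0$, then $\varphi(x_1)=\Phi^\top(e_1+v)$. As the samples are distinct, (\ref{eq:trivial}) gives $v=0$, so $\Phi$ has rank $n$. Now let $\hat X$ satisfy (\ref{eq:span}). The span of the $n$ rows of $\hat\Phi$ contains the $n$-dimensional row space of $\Phi$, so these rows form a basis of that space. Because they belong to it, (\ref{eq:trivial}) shows that each $\hat x_i$ is a training sample. Because they are linearly independent, no sample appears twice. Hence, the rows of $\hat X$ are a permutation of those of $X$. \qed

\end{document}
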